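# The price of many conflicting groups in signed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tzeng, Ordozgoiti and Gionis introduced a polarity objective for finding $k$ conflicting groups in a signed network with $n$ nodes, some of which may stay neutral. Their guarantee covers only a subproblem, and it carries a factor of order $k$ that their lower bound does not explain. We ask what the number of groups costs: is such a factor necessary, and does it multiply the loss in $n$? We show that it is essentially necessary, but that the loss in $n$ can be replaced by a loss in $n/k$.

For all $2\le k\le n$ and arbitrary edge weights, we give a randomized polynomial-time algorithm with approximation ratio $\tilde O(k\,(n/k)^{1/4})$. The algorithm rounds a semidefinite relaxation, and we prove a matching integrality gap for that relaxation, up to logarithmic factors, for every $k$. For $k=\lceil n^\gamma\rceil$ with any fixed $\gamma\in(0,1]$, we prove that approximation within $k^{1-\varepsilon}$ is NP-hard. Both lower bounds hold on unweighted signed graphs.

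## 1 Introduction

In a signed network, each edge records agreement or antagonism. A conflict in such a network often involves several factions and many bystanders. Tzeng, Ordozgoiti and Gionis [12] model it by $k$ disjoint groups that need not cover the nodes. Their objective rewards positive edges inside groups and, with weight $1/(k-1)$, negative edges between groups. The total is divided by the number of nodes used.

Their method extracts one group at a time by maximizing a Rayleigh quotient over $\{0,-1,q\}^n$, for $q=k-1,\dots,1$. They state an $O(q\sqrt n)$ guarantee for this step, and a lower bound that matches it up to the factor $q$. This leaves open how the difficulty of the objective itself depends on $k$.

There is a simple benchmark. A two-group solution can be converted to a $k$-group solution at a loss of $O(k)$ (Proposition 1). The best published ratio that we know for two groups is $\tilde O(n^{1/3})$ [2], so the benchmark is $\tilde O(kn^{1/3})$. We ask whether the factor $k$ can be avoided, and whether the two losses have to multiply. We prove three results.

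* **Algorithm.** For all $2\le k\le n$ and all real weights, the objective can be approximated within $O(k^{3/4}n^{1/4}\sqrt{\log n}+k\log^2n)$ in randomized polynomial time (Theorem 1).
* **Integrality gap.** The relaxation that we round has gap $\tilde\Theta(k^{3/4}n^{1/4})$ throughout this range (Theorem 2).
* **Hardness.** When $k$ is a fixed power of $n$, approximation within $k^{1-\varepsilon}$ is NP-hard (Theorem 3).

The algorithm improves both exponents of the benchmark. Up to a factor $n^\varepsilon$, it is within $(n/k)^{1/4}$ of the hardness bound. We do not close this remaining gap in general. On unweighted graphs with nearly linear optimum, the upper and lower bounds do essentially meet at $k$ (Corollary 1).

## 2 Related work

**Conflicting groups.** Bonchi et al. [3] give an $O(\sqrt n)$-approximation for $k=2$, and Tzeng et al. [12] extend the objective to all $k$. Aronsson and Chehreghani [1] prove convergence of local search for a regularized variant. We know of no published approximation ratio for the objective of [12] when $k>2$.

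**Quadratic programs with a ratio objective.** The case $k=2$ is the QP-Ratio problem of Bhaskara et al. [2]. We use their relaxation unchanged. They prove a ratio of $\tilde O(n^{1/3})$ in general and $\tilde O(n^{1/4})$ on bipartite graphs, an integrality gap of $\tilde\Omega(n^{1/4})$, and APX-hardness.

Their bipartite algorithm gives random signs to the small side and lets the other side respond. Our treatment of long vectors develops this idea. The new ingredient is a regularized Cholesky factorization, which accounts exactly for the edges among the responding nodes and permits $k$ labels. Our treatment of short vectors is the standard random projection [4, 10]. Our gap instance builds on their unbalanced bipartite instance, adding a low-rank bias and two negative cliques.

**Dense subgraphs with negative edges.** A solution with one nonempty group is a dense subgraph in the sense of Tsourakakis et al. [11], who show that finding the densest one is NP-hard. Our reduction uses such solutions. It combines the Motzkin–Straus inequality [9], hardness of clique [6, 13], and norm graphs [7].

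## 3 Preliminaries

A *signed network* is a nonzero symmetric matrix $A\in\mathbb R^{n\times n}$ with zero diagonal. It is *unweighted* if its entries lie in $\{-1,0,1\}$. We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, use $\langle\cdot,\cdot\rangle$ for dot and Frobenius products, and let $\mathbf 1_S$ be the indicator vector of $S$. The matrix $\Pi=I_k-J_k/k$, where $J_k$ is the all-ones matrix, subtracts the mean from a vector in $\mathbb R^k$.

Throughout, $2\le k\le n$ and $\ell=8\ln n$. Constants in $O(\cdot)$ are absolute, and tildes hide powers of $\log n$. As usual for semidefinite rounding, we describe the linear algebra in exact arithmetic.

**Note.** The longer proofs appear in the appendices.

## 4 Problem formulation

For $Y\in\mathbb R^{n\times k}$ with rows $\mathbf y_i$, let

$$F(Y)=\sum_{i,j}A_{ij}\,\mathbf y_i^T\Pi\,\mathbf y_j .$$

Let $S_1,\dots,S_k$ be disjoint node sets with nonempty union $S$ and indicator matrix $Z\in\{0,1\}^{n\times k}$. Their *polarity* is

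$$\frac{k}{k-1}\cdot\frac{F(Z)}{|S|}=\frac{k\sum_a\mathbf 1_{S_a}^TA\mathbf 1_{S_a}-\mathbf 1_S^TA\mathbf 1_S}{(k-1)|S|}.\tag{1}$$

This is objective (6) of [12]. As in that formulation, some groups may be empty. We denote the maximum by $\mathrm{OPT}_k$.

**Proposition 1** *We have $\mathrm{OPT}_2/(10k)\le\mathrm{OPT}_k\le\mathrm{OPT}_2$. An $\alpha$-approximation for two groups yields a $10k\alpha$-approximation for $k$ groups.*

In contrast, a guarantee for the subproblem of [12] does not transfer to (1). Take $k=3$, an all-negative $K_{m,m}$ with $m\ge2$, and one disjoint negative edge. An exact first step makes one whole side of $K_{m,m}$ the first group and deletes its edges. The second step then selects the two ends of the extra edge. The resulting polarity is $1/(m+2)$, while the two sides of $K_{m,m}$ achieve $m/2$.

We therefore assign all groups at once, starting from the relaxation of [2]:

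$$\mathrm{SDP}=\max\{\langle A,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ |X_{ij}|\le X_{jj}\text{ for all }i,j\}.\tag{2}$$

The matrix $\frac{k}{(k-1)|S|}Z\Pi Z^T$ is feasible, so $\mathrm{SDP}\ge\mathrm{OPT}_k$ for every $k$. A heaviest edge shows that $\mathrm{SDP}\ge\mathrm{OPT}_2\ge\|A\|_{\max}$.

## 5 Proposed rounding approach

### 5.1 From scores to groups

We view a row of $Y$ as one node's scores for the $k$ groups. Define

$$c(\mathbf y)=\sum_{a=1}^k\big(y_a-\min_b y_b\big),\qquad \operatorname{cost}(Y)=\max_ic(\mathbf y_i)\cdot\sum_ic(\mathbf y_i).$$

The function $c$ is subadditive and positively homogeneous. The next lemma is the $k$-label form of the independent rounding used in [2, 3, 12].

**Lemma 1** *Given $Y$ with $F(Y)>0$, one can find in deterministic polynomial time groups of polarity at least $F(Y)/(2\operatorname{cost}(Y))$.*

We exploit the asymmetry of $c$. A basis vector has $c(\mathbf e_a)=1$, whereas $c(-\mathbf e_a)=k-1$. For comparison, let $\mathbf u$ be the indicator of the first $\lfloor k/2\rfloor$ labels, scaled so that $\|\Pi\mathbf u\|_2=1$. Since $\lfloor k/2\rfloor\lceil k/2\rceil/k\ge k/5$, we have

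$$c(\pm\mathbf u)\le\sqrt{5k}.\tag{3}$$

Scores built only from $\pm\mathbf u$ pay $\sqrt k$ in both factors of the cost. Basis vectors can save one of these factors, provided that all their large coefficients are positive. The following factorization arranges this.

### 5.2 A regularized factorization

Let $X$ be feasible for (2). Put $p_i=X_{ii}$, and order the nodes so that $p_1\ge\dots\ge p_n$. Set

$$h=\sqrt{kn},\qquad \beta=\sqrt{k\ell h}+k\ell.$$

The *head* consists of the nodes $1,\dots,d$ with $p_i\ge1/h$. The remaining nodes form the *tail*. Take a Cholesky factorization

$$M=X+\beta\operatorname{diag}(p_1,\dots,p_d,0,\dots,0)=LL^T,\tag{4}$$

where $L$ is lower triangular with nonnegative diagonal. Since $A$ has zero diagonal, $\langle A,M\rangle=\langle A,X\rangle$.

**Lemma 2** *For $i\le d$ and $j>i$,*

$$\beta p_i\le L_{ii}^2\le(1+\beta)p_i,\qquad \Big(\sum_{l\le i}L_{jl}^2\Big)^{1/2}\le\frac{p_j}{\sqrt\beta\,p_i},\qquad |L_{ji}|\le\frac{p_j}{\sqrt{\beta p_i}}\Big(1+\frac1{\beta p_i}\Big).$$

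### 5.3 Randomized rounding

Split the head into *blocks* $\{i:\tau\le p_i<2\tau\}$, for $\tau=1/h,2/h,4/h,\dots$ with $\tau\le1$. The tail is one further block. Empty blocks are discarded.

Give each node an independent random *seed* $\mathbf z_i\in\mathbb R^k$:

* In the head, $\mathbf z_i=\sqrt{k/(k-1)}\,\mathbf e_a$ for a uniform label $a$.
* In the tail, $\mathbf z_i=\pm\mathbf u$ with a uniform sign.

Each block $B$ yields a score matrix $Y^B$ on all $n$ nodes, with rows

$$\mathbf y_j=\sum_{i\in B}L_{ji}\mathbf z_i.$$

**Lemma 3** *We have $\sum_B\mathbb E\,F(Y^B)=\langle A,X\rangle$ and $\sum_B\mathbb E\operatorname{cost}(Y^B)\le R$, where*

$$R=O\big(k^{3/4}n^{1/4}\sqrt{\log n}+k\log^2n\big).$$

---

**Algorithm 1:** SeedRound$(A,k)$

1. Find a feasible $X$ for (2) with $\langle A,X\rangle\ge\mathrm{SDP}/2$.
2. Compute the factorization (4) and the blocks.
3. Repeat $\lceil8n^5\beta\rceil$ times: draw the seeds, and apply Lemma 1 to every $Y^B$ with $F(Y^B)>0$.
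4. Return the groups of largest polarity found.

---

We have not tried to optimize the number of repetitions.

**Theorem 1** *For every signed network and every $2\le k\le n$, SeedRound runs in polynomial time. With probability at least $1-e^{-n}$, it returns groups of polarity at least $\mathrm{SDP}/(8R)\ge\mathrm{OPT}_k/(8R)$.*

**Proof:** Let $\theta=\langle A,X\rangle/(2R)$ and

$$W=\sum_B\big(F(Y^B)-\theta\operatorname{cost}(Y^B)\big).$$

By Lemma 3, $\mathbb EW\ge\langle A,X\rangle/2\ge\|A\|_{\max}/4$.

Each row of $L$ has squared norm at most $2\beta$, and $\|\Pi\mathbf z_i\|_2=1$. Hence $\|\Pi\mathbf y_j\|_2\le\sqrt{2n\beta}$. There are at most $n$ blocks, so $W\le2n^4\beta\|A\|_{\max}$ always. It follows that $\Pr[W>0]\ge1/(8n^4\beta)$.

With the stated probability, some repetition therefore has $W>0$. In that repetition some block satisfies $F(Y^B)>\theta\operatorname{cost}(Y^B)$, and Lemma 1 gives polarity at least $\theta/2$. $\square$

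## 6 Limits of approximation

### 6.1 Integrality gap

No rounding of (2) can improve Theorem 1 by more than logarithmic factors when it is measured against the value of the relaxation.

**Theorem 2** *For all $2\le k\le n$ there is an unweighted signed network on $n$ nodes with*

$$\mathrm{SDP}/\mathrm{OPT}_k=\Omega\big(k^{3/4}n^{1/4}/\log^{3/2}n\big).$$

### 6.2 Hardness

The factor $k$ is essentially unavoidable for any efficient method.

**Theorem 3** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$, and let $k=\lceil n^\gamma\rceil$. Approximating $\mathrm{OPT}_k$ within $k^{1-\varepsilon}$ is NP-hard on unweighted signed networks. This holds even if the guarantee on the returned groups is required only when $\mathrm{OPT}_k\ge n^{1-\varepsilon}$.*

The same reduction shows that the densest subgraph of an unweighted signed network is NP-hard to approximate within $n^{1-\varepsilon}$.

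**Corollary 1** *Let $\gamma,\varepsilon,k$ be as in Theorem 3. On unweighted signed networks with $\mathrm{OPT}_k\ge n^{1-\varepsilon}$, the ratio $k^{1-\varepsilon}$ is NP-hard to achieve, while $O(kn^{\varepsilon/2}\sqrt{\log n})$ is achievable in randomized polynomial time.*

**Proof:** In an unweighted network, polarity is at most $|S|$. An optimal solution thus satisfies the additional constraints $X_{ii}\le n^{\varepsilon-1}$. Add them to (2) and put every node in the tail. The tail estimate (6) in Appendix C, with $h=n^{1-\varepsilon}$, gives expected cost $O(kn^{\varepsilon/2}\sqrt\ell)$. Here $M=X$, so the exceptional events in that appendix contribute only $O(1)$. Now follow the proof of Theorem 1. $\square$

By Proposition 1, NP-hardness of a ratio $kn^\delta$ would imply NP-hardness of a polynomial ratio for two groups. We know of no such result.

## 7 Conclusions and future work

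The objective of [12] admits an $\tilde O(k(n/k)^{1/4})$-approximation for all $2\le k\le n$. For polynomially many groups, the factor $k$ is essentially necessary unless $\mathrm P=\mathrm{NP}$. The full ratio is necessary, up to logarithms, for relaxation (2).

Two questions remain. First, a stronger relaxation might reduce the factor $(n/k)^{1/4}$. Theorem 2 does not cover the valid constraints $X_{ij}\ge-X_{jj}/(k-1)$, in the style of Frieze and Jerrum [5]. Second, our results are theoretical, and we do not know whether the rounding can be made fast enough for large networks.

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1:** Let $T=\max_ic(\mathbf y_i)$, which is positive because $F(Y)>0$. Independently put node $i$ in group $a$ with probability $(y_{ia}-\min_by_{ib})/T$, and leave it neutral otherwise.

Since $A$ has zero diagonal and $\Pi$ annihilates constant vectors,

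$$\mathbb EF(Z)=F(Y)/T^2,\qquad \mathbb E|S|=\sum_ic(\mathbf y_i)/T.$$

For $\theta=F(Y)/(2\operatorname{cost}(Y))$, this gives $\mathbb E[F(Z)-\theta|S|]=F(Y)/(2T^2)>0$.

Fix the nodes one at a time without decreasing this conditional expectation, which is computable in polynomial time. The outcome has $F(Z)>\theta|S|$. It is therefore nonempty and has polarity at least $\theta$. $\square$

**Proof of Proposition 1:** The numerator on the right of (1) equals

$$\sum_{a<b}(\mathbf 1_{S_a}-\mathbf 1_{S_b})^TA(\mathbf 1_{S_a}-\mathbf 1_{S_b})\le\mathrm{OPT}_2\sum_{a<b}(|S_a|+|S_b|)=\mathrm{OPT}_2\,(k-1)|S|.$$

Conversely, let $\mathbf x\in\{0,\pm1\}^n$ encode two groups of positive polarity $\mathbf x^TA\mathbf x/\|\mathbf x\|_2^2$, and set $\mathbf y_i=x_i\mathbf u$. Then $F(Y)=\mathbf x^TA\mathbf x$, and $\operatorname{cost}(Y)\le5k\|\mathbf x\|_2^2$ by (3). Apply Lemma 1. $\square$

## B Proof of Lemma 2

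Let $M_i$ and $L_i$ be the leading $i\times i$ submatrices of $M$ and $L$. Then $M_i=L_iL_i^T\succeq\beta p_iI$. Hence $L_{ii}^2=1/(M_i^{-1})_{ii}\ge\beta p_i$. Also $L_{ii}^2\le M_{ii}=(1+\beta)p_i$.

For $j>i$, put $\mathbf x=(X_{j1},\dots,X_{ji})^T$. By (4), $\mathbf x=L_i(L_{j1},\dots,L_{ji})^T$. The constraints of (2) give $\|\mathbf x\|_2^2\le ip_j^2$, and the ordering gives $ip_i\le1$. Therefore

$$\sum_{l\le i}L_{jl}^2=\mathbf x^TM_i^{-1}\mathbf x\le\frac{ip_j^2}{\beta p_i}\le\frac{p_j^2}{\beta p_i^2}.$$

Applying this to the pair $(i-1,i)$ gives $\sum_{l<i}L_{il}^2\le1/\beta$, which also holds trivially for $i=1$. By Cauchy–Schwarz,

$$|L_{ji}|L_{ii}=\Big|X_{ji}-\sum_{l<i}L_{jl}L_{il}\Big|\le p_j+\frac{p_j}{\beta p_i}.$$

Divide by $L_{ii}\ge\sqrt{\beta p_i}$. $\square$

## C Proof of Lemma 3

The seeds are independent, with $\mathbb E\,\Pi\mathbf z_i=0$ and $\|\Pi\mathbf z_i\|_2=1$. In block $B$ we thus have $\mathbb E\,\mathbf y_j^T\Pi\mathbf y_{j'}=\sum_{i\in B}L_{ji}L_{j'i}$. Summing over the blocks gives

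$$\sum_B\mathbb EF(Y^B)=\langle A,LL^T\rangle=\langle A,X\rangle.$$

We now bound the cost of each block outside an exceptional event of probability at most $n^{-6}$.

**(Case 1) A head block $B$ at scale $\tau$.** Write

$$\mathbf y_j=\mathbb 1[j\in B]\,L_{jj}\mathbf z_j+\mathbf y_j',\qquad \mathbf y_j'=\sum_{i\in B,\,i<j}L_{ji}\mathbf z_i.$$

For $j\in B$ the coefficient $L_{jj}$ is positive, so $c(L_{jj}\mathbf z_j)\le\sqrt2L_{jj}\le3\sqrt{\beta\tau}$.

By Lemma 2, the coefficients in $\mathbf y_j'$ have Euclidean norm at most $\sigma_j$ and absolute values at most $b_j$, where

$$\sigma_j=\frac{p_j}{\sqrt\beta\,\tau},\qquad b_j=\frac{p_j}{\sqrt{\beta\tau}}\Big(1+\frac1{\beta\tau}\Big).$$

If $a_i$ is the label of seed $i$, then

$$c(\mathbf y_j')=k\sqrt{\frac{k}{k-1}}\ \max_a\sum_{i\in B,\,i<j}L_{ji}\Big(\frac1k-\mathbb 1[a_i=a]\Big).$$

For fixed $j$ and $a$, the summands are independent, centered, and bounded by $b_j$. Their total variance is at most $\sigma_j^2/k$. By Bernstein's inequality, the sum exceeds $\sigma_j\sqrt{2\ell/k}+b_j\ell$ with probability at most $e^{-\ell}$. Outside an event of probability $nke^{-\ell}\le n^{-6}$, every $j$ therefore satisfies

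$$c(\mathbf y_j')\le2\big(\sqrt{k\ell}\,\sigma_j+k\ell b_j\big)\le\frac{2p_j\Gamma_\tau}{\sqrt{\beta\tau}},\qquad \Gamma_\tau=2\sqrt{k\ell/\tau}+k\ell.$$

The second inequality uses $\sqrt{k\ell/\tau}\le\sqrt{k\ell h}\le\beta$, which gives $k\ell/(\beta\tau)\le\sqrt{k\ell/\tau}$.

We have $\Gamma_\tau\le2\beta$. By the ordering, $\mathbf y_j'=0$ unless $p_j<2\tau$. Together with $\sum_jp_j=1$, these facts give

$$\max_jc(\mathbf y_j)\le11\sqrt{\beta\tau},\qquad \sum_jc(\mathbf y_j)\le3|B|\sqrt{\beta\tau}+\frac{2\Gamma_\tau}{\sqrt{\beta\tau}}.$$

Thus $\operatorname{cost}(Y^B)\le33\beta\tau|B|+22\Gamma_\tau$.

The numbers $\tau|B|$ sum to at most $1$. The terms $\sqrt{k\ell/\tau}$ form a geometric series, and there are $O(\log n)$ scales. Outside their exceptional events, the head blocks therefore contribute

$$O\big(\sqrt{k\ell h}+k\ell\log n\big).\tag{5}$$

**(Case 2) The tail block.** Here $\mathbf y_j=g_j\mathbf u$, where $g_j=\sum_{i>d}L_{ji}\xi_i$ for independent uniform signs $\xi_i$. For $j\le d$ we have $g_j=0$. For $j>d$, the squared coefficients sum to at most $M_{jj}=p_j\le1/h$.

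By Hoeffding's inequality, $\max_j|g_j|\le\sqrt{2\ell/h}$ outside an event of probability $2ne^{-\ell}\le n^{-6}$. Moreover,

$$\mathbb E\sum_j|g_j|\le\sum_j\sqrt{p_j}\le\sqrt n.$$

By (3), the contribution to the expected cost outside that event is at most

$$5k\sqrt{2\ell n/h}.\tag{6}$$

**Exceptional events.** Every seed has $c(\pm\mathbf z_i)\le2k$, and the absolute values in each row of $L$ sum to at most $\sqrt{2n\beta}$. So $\operatorname{cost}(Y^B)\le8k^2n^2\beta\le8n^4\beta$ always. There are at most $n$ blocks, and their exceptional events contribute at most $8\beta/n$ in total.

Adding this to (5) and (6), with $h=\sqrt{kn}$, proves the lemma. $\square$

## D Proof of Theorem 2

Let $r=\lfloor\sqrt{n/(2k)}\rfloor$. If $r<25\ell$, then $k^{3/4}n^{1/4}=O(k\sqrt\ell)$. In this case a single negative edge suffices, since it has $\mathrm{SDP}\ge1$ and $\mathrm{OPT}_k=1/(k-1)$. Assume from now on that $r\ge25\ell$.

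**Construction.** Take disjoint node sets $P,Q$ of sizes $kr$ and $kr^2$, and leave all other nodes isolated. Give each $i\in P\cup Q$ an independent uniform vector $\mathbf a_i\in\{\pm1\}^r$. For $(i,j)\in P\times Q$, put $w_{ij}=\langle\mathbf a_i,\mathbf a_j\rangle/\sqrt{r\ell}$. With positive probability, all of the following hold:

1. Every $|w_{ij}|$ is at most $1$.
2. Every $U\subseteq P\cup Q$ satisfies $\|\sum_{i\in U}\mathbf a_i\|_2^2\le4|U|(r+|U|\ell)$.
3. For $U=P$ and $U=Q$, we have $\|\sum_{i\in U}\mathbf a_i\|_2^2\le10r|U|$.
4. We have $\sum w_{ij}^2\ge|P||Q|/(2\ell)$.

Indeed, item 1 fails with probability at most $2n^{-2}$ by Hoeffding's inequality. For item 2, a sum $\zeta$ of $s$ independent signs satisfies $\mathbb Ee^{\zeta^2/(4s)}\le\sqrt2$. A fixed set of size $s$ therefore fails with probability at most $2^{r/2}e^{-r-s\ell}\le n^{-8s}$, and we take a union bound. Item 3 fails with probability at most $1/5$ by Markov's inequality. Finally, the $w_{ij}^2$ are pairwise independent, with mean $1/\ell$ and variance at most $2/\ell^2$. Item 4 thus fails with probability at most $8/(|P||Q|)$.

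Fix such vectors. Make $P$ and $Q$ all-negative cliques. For $(i,j)\in P\times Q$, draw $A_{ij}=A_{ji}\in\{\pm1\}$ independently with mean $w_{ij}$. With positive probability,

$$\sum_{P\times Q}A_{ij}w_{ij}\ge\frac{|P||Q|}{4\ell},\qquad \Big|\sum_{U\times U'}(A_{ij}-w_{ij})\Big|\le\sqrt{st(s+t)\ell}\tag{7}$$

for all $U\subseteq P$ and $U'\subseteq Q$, where $s=|U|$ and $t=|U'|$. The first bound follows from item 4 and Chebyshev's inequality, since the sum has mean $\sum w_{ij}^2$ and variance at most its mean. The second fails for a fixed nonempty pair with probability at most $2n^{-4(s+t)}$, by Hoeffding's inequality. Fix such an $A$.

**The relaxation is large.** Put $\mathbf v_i=\mathbf a_i/\sqrt{r|P|}$ on $P$, put $\mathbf v_i=\mathbf a_i/\sqrt{r|Q|}$ on $Q$, and put $\mathbf v_i=0$ elsewhere. Let $G$ be their Gram matrix and $D$ its diagonal part. Define

$$X=\tfrac12\big(\ell^{-1/2}G+(1-\ell^{-1/2})D\big).$$

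This matrix is positive semidefinite and has trace $1$. Its diagonal is constant on $P$ and on $Q$, so the constraints within each set hold. For $(i,j)\in P\times Q$ we have $X_{ij}=w_{ij}/(2|Q|)$, so $|X_{ij}|\le X_{jj}\le X_{ii}$. Thus $X$ is feasible. By (7) and item 3,

$$\mathrm{SDP}\ge\frac{kr}{4\ell}-\frac{10}{\sqrt\ell}\ge\frac{kr}{8\ell}.$$

**The optimum is small.** Let $\eta=5\sqrt{\ell/r}\le1$. For $U,U'$ as above, item 2 and (7) give

$$|\mathbf 1_U^TA\mathbf 1_{U'}|\le4\sqrt{\frac{st(r+s\ell)(r+t\ell)}{r\ell}}+\sqrt{st(s+t)\ell}\le\eta\sqrt{st(r+s)(r+t)}.$$

Applying the AM–GM inequality to $s(r+t)$ and $t(r+s)$, we obtain

$$|\mathbf 1_U^TA\mathbf 1_{U'}|\le\eta\big(r(s+t)+st\big).\tag{8}$$

Now take any groups. Put $s_a=|S_a\cap P|$ and $t_a=|S_a\cap Q|$, and let $s$ and $t$ denote their totals. The edges inside $P$ and inside $Q$ contribute to $F(Z)$ at most

$$s+t-\sum_a(s_a-s/k)^2-\sum_a(t_a-t/k)^2.$$

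By (8), the edges between $P$ and $Q$ contribute at most

$$2\eta\Big(r|S|+\sum_as_at_a\Big)+\frac{2\eta}{k}\big(r|S|+st\big).$$

Write $\sum_as_at_a=\sum_a(s_a-s/k)(t_a-t/k)+st/k$. Since $\eta\le1$, the two negative sums of squares absorb $2\eta$ times the centered sum. Also $st/k\le r|S|$, because $s\le kr$. Hence $F(Z)\le(1+7\eta r)|S|$, and so $\mathrm{OPT}_k=O(\sqrt{r\ell})$.

The gap is therefore $\Omega(k\sqrt r/\ell^{3/2})$. As $r=\Theta(\sqrt{n/k})$, the theorem follows. $\square$

## E Proof of Theorem 3

Fix an integer $t>6/(\gamma\varepsilon)$. We use three known results.

* **Clique [6, 13].** For a graph $G$ on $N$ vertices, it is NP-hard to distinguish $\omega(G)\ge N^{1-1/t}$ from $\omega(G)\le N^{1/t}$.
* **Motzkin–Straus [9].** If $\mathbf y\ge0$ has coordinate sum $s$, and $A_G$ is the adjacency matrix of $G$, then $\mathbf y^TA_G\mathbf y\le(1-1/\omega(G))s^2$.
* **Norm graphs [7].** Let $q$ be prime and $m=q^t$. Call $x,x'\in\mathbb F_m$ *partners* if $(x+x')^{(m-1)/(q-1)}=1$. Any $t$ distinct elements have at most $t!$ common partners.

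Every element has $(m-1)/(q-1)\ge m/q$ partners. For $U,U'\subseteq\mathbb F_m$, the Kővári–Sós–Turán bound [8] shows that $U\times U'$ contains at most

$$t\big(|U||U'|^{1-1/t}+|U'|\big)\tag{9}$$

pairs of partners.

**Construction.** Given $G$, with $N$ sufficiently large, choose a prime $q\in[\sqrt N,2\sqrt N]$. The signed network has node set $V(G)\times\mathbb F_m$, so $n=Nm$ and $N\le n^{2/t}$. Two distinct nodes $(v,x)$ and $(v',x')$ receive weight

* $+1$ if $vv'\in E(G)$ and $x,x'$ are partners;
* $0$ if $vv'\in E(G)$ and $x,x'$ are not partners;
* $-1$ if $vv'\notin E(G)$, including when $v=v'$.

Since $t$ is fixed, this takes deterministic polynomial time.

**(Case 1) $\omega(G)\ge N^{1-1/t}$.** Let $C$ be a maximum clique. Take $S_1=C\times\mathbb F_m$ and leave the other groups empty. Within $S_1$, each node has at least $(|C|-1)m/q\ge2m$ positive neighbors and exactly $m-1$ negative ones. Thus

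$$\mathrm{OPT}_k\ge m=n/N\ge n^{1-\varepsilon}.$$

**(Case 2) $\omega(G)\le N^{1/t}$.** Let $U$ be any set of $s$ nodes, of which $y_v$ have first coordinate $v$. By Motzkin–Straus, $U$ contains at least $s^2N^{-1/t}-s$ ordered negative pairs. By (9) and concavity, its number of ordered positive pairs is at most

$$t\sum_{v,v'}\big(y_vy_{v'}^{1-1/t}+y_{v'}\big)\le ts^2(N/s)^{1/t}+tNs.$$

If $s\ge t^tN^2$, the first term on the right is at most $s^2N^{-1/t}$, so $\mathbf 1_U^TA\mathbf 1_U\le(tN+1)s$. For smaller $s$ we use $\mathbf 1_U^TA\mathbf 1_U\le s^2$. In both cases,

$$\mathbf 1_U^TA\mathbf 1_U\le t^tN^2|U|.\tag{10}$$

Apply (10) to each group in (1), and use $-\mathbf 1_S^TA\mathbf 1_S\le n|S|$. Since $k\le n$,

$$\mathrm{OPT}_k\le2t^tN^2+\frac n{k-1}\le\frac{4t^tN^2n}{k}.$$

The bounds in the two cases differ by a factor of at least

$$\frac{k}{4t^tN^3}\ge\frac{k}{4t^tn^{6/t}}>k^{1-\varepsilon}$$

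for large $N$. An algorithm that achieves ratio $k^{1-\varepsilon}$ on the instances of Case 1 would therefore distinguish the two cases.

Finally, the maximum of $\mathbf 1_U^TA\mathbf 1_U/|U|$ is at least $n/N$ in Case 1 and at most $t^tN^2$ in Case 2. This proves the statement about densest subgraphs in Section 6.2. $\square$
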